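# Global Convergence of Graph-Regularized Sigma-Pi-Sigma Neural Networks: Zero Entropy Error From Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the Sigma-Pi-Sigma neural network (SPSNN) assert that the gradient vanishes, but not that the network learns its training set. This paper proves the stronger statement for the fully connected sigmoid SPSNN with entropy error and a nondegenerate graph Laplacian penalty on the hidden weights. Suppose that the $J$ inputs are distinct unit vectors and that there are at least $2J$ hidden summation nodes. Then, for every positive penalty coefficient, almost every target vector and almost every initial weight vector, gradient flow drives the entropy error to zero at a polynomial rate. The weights of all but at most $J-1$ hidden nodes tend to zero, while the output weights tend to infinity. The error also vanishes for the online gradient algorithm with a suitable Robbins–Monro schedule. The proof excludes spurious minima at infinity and establishes a general theorem: gradient flows of smooth neural network losses almost surely avoid strict saddles at infinity.

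## I. Introduction

Higher-order neural networks represent interactions between features through product nodes. The SPSNN [1] places a layer of such nodes between two summation layers, and it is usually trained by a gradient method with a penalty term. The existing theory establishes weak convergence, meaning that the gradient tends to zero, and strong convergence, meaning that the weights tend to a stationary point [2].

Fan, Huang, Zurada, Peng and Li [3] combined the SPSNN with the entropy error and the graph regularization of [4]. They state that the weights remain bounded, deduce weak and strong convergence, and report that the penalty sparsifies the network. Results of this kind leave the main question open, because a stationary point can have large error. Does training actually fit the data?

For other architectures, positive answers usually restrict the initialization or the model. Neural tangent kernel arguments use a specially scaled random initialization [5], and mean-field arguments pass to infinite width [6]. Results that need no such scaling include those for linear networks with one hidden layer [7] and the landscape analysis of quadratic networks [8], but these models cannot fit arbitrary data. Shallow polynomial networks can fail at every width [9]. Stationary points outside a null set may all be optimal, but training can still approach that null set [10].

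The closest earlier work is by Liang, Sun and Srikant [11]. For networks of rectified quadratic units with at least $J+1$ hidden nodes, they design a small coercive penalty under which every local minimum classifies all samples correctly. That result concerns local minima rather than trajectories, and coercivity is used to remove the difficulties at infinity.

These difficulties are real. Sigmoid networks can have suboptimal minima at infinity [12], and their gradient flows can diverge while the loss approaches an asymptotic critical value [13]. Saddle avoidance theorems [14], [15] concern finite stationary points and say nothing about such trajectories.

The contributions of this paper are as follows.

(1) Gradient flow on the graph-regularized SPSNN reaches zero entropy error from Lebesgue-almost every initialization. To the best of our knowledge, no such guarantee was known for a finite sigmoid network with a trained hidden layer on general, possibly linearly dependent, inputs.

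(2) For almost all targets, every approximately second-order stationary point of a sublevel set fits the data approximately, however large its weights are.

(3) For a general class of losses, including those of deep sigmoid networks, almost every gradient trajectory has smallest Hessian eigenvalue at least $-t^{-1+o(1)}$. No boundedness is assumed, and the exponent is sharp.

(4) Convergence of the error carries over to the online algorithm. Its weights diverge, so the boundedness theorem of [3] does not hold as stated.

Section II collects background, and Section III defines the model and the algorithms. Section IV states the results, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Graph Laplacian Penalty

Let $X$ be the $P\times J$ matrix whose columns are the inputs $X^1,\dots,X^J$. Fix a graph on the samples with symmetric edge weights $\omega_{ij}\ge0$ and degrees $d_i>0$. Its normalized Laplacian $L$ satisfies

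$$u^TLu=\frac12\sum_{i,j}\omega_{ij}\Big(\frac{u^i}{\sqrt{d_i}}-\frac{u^j}{\sqrt{d_j}}\Big)^2 .$$

In [3], edges join samples of the same class. Let $V$ be the matrix whose rows are the hidden weight vectors $W_1,\dots,W_N\in\mathbb R^P$. The penalty of [3, Eq. (III.8)] is

$$R(V)=\frac\lambda2\operatorname{tr}\big((VX)L(VX)^T\big)=\frac\lambda2\sum_{n=1}^NW_n^TAW_n,\qquad A=XLX^T. \tag{II.1}$$

It does not involve the output weights.

### B. Definable Functions and Their Gradient Flows

An o-minimal structure is a class of subsets of Euclidean spaces, called *definable*, which contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is definable if its graph is. Derivatives, suprema and limits of definable functions are definable.

Two such structures are used here. The structure $\mathbb R_{\exp}$ is generated by the exponential function, and $\mathbb R_{\rm an}$ by analytic functions restricted to compact boxes. The following facts are standard [16].

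**(F1) Cell decomposition.** The domain of a definable map splits into finitely many $C^1$ cells on which the map is $C^1$. Cells are submanifolds, built inductively as graphs and as bands between graphs. In particular, definable sets of positive measure have interior, and definable functions of one variable are piecewise monotone.

**(F2) Choice and uniform finiteness.** A definable family of nonempty sets has a definable selection. In any definable family, the number of connected components is bounded.

**(F3) Puiseux expansion.** Let $h$ be definable in $\mathbb R_{\rm an}$ and not identically zero near $0^+$. Then $h(\varepsilon)\sim c\varepsilon^q$ and $\varepsilon h'(\varepsilon)/h(\varepsilon)\to q$ as $\varepsilon\to0^+$, for some $c\ne0$ and $q\in\mathbb Q$.

The dynamical results also use the recent theorem of Do, Jentzen and Kuckuck [17, Theorem 1.1].

**(F4) Non-oscillation.** Let $F\in C^1(\mathbb R^d)$ and $B\subset\mathbb R^d$ be definable in an o-minimal structure. If $\theta'=\nabla F(\theta)$ on an interval, then $\{t:\theta(t)\in B\}$ is a finite union of points and intervals. The trajectory need not be bounded.

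## III. Algorithm Description

### A. SPSNN Model With Entropy Error

The network has $P$ inputs, $N$ hidden summation nodes, $Q=2^N$ product nodes and one output. There is one product node for each subset $S\subset\{1,\dots,N\}$, as in the $P$–4–16–1 network of [3]. The activation is $g(u)=1/(1+e^{-u})$.

Vectors in $\mathbb R^J$ are regarded as functions on the samples. Their products, and scalar functions of them, are taken componentwise, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. Let $x_p\in\mathbb R^J$ be the $p$-th row of $X$, and put

$$a_n=(W_n\cdot X^j)_{j=1}^J,\qquad \sigma_n=g(a_n),\qquad \zeta_S=\prod_{n\in S}\sigma_n,\qquad z=\sum_Sw_S\zeta_S, \tag{III.1}$$

with $\zeta_\emptyset=\mathbf 1$. The output weights are $W_0=(w_S)$, the full weight vector is $W=(W_0,V)$, and the outputs are $y=g(z)$. Weights are measured in the Euclidean norm.

For targets $O\in(0,1)^J$, the entropy error and the regularized error are

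$$\widetilde E(W)=-\sum_{j=1}^J\Big[O^j\ln\frac{y^j}{O^j}+(1-O^j)\ln\frac{1-y^j}{1-O^j}\Big],\qquad E=\widetilde E+R. \tag{III.2}$$

Thus $\widetilde E\ge0$, with equality exactly when $y=O$. Up to a function of $O$ alone, $\widetilde E$ equals $\sum_j[\ln(1+e^{z^j})-O^jz^j]$. Its gradient with respect to $z$ is the residual $\rho=g(z)-O$. The gradient and Hessian of $E$ are denoted by $E_W$ and $E_{WW}$.

### B. Gradient Flow and Online Gradient Algorithm

The gradient flow is

$$\dot W(t)=-E_W(W(t)),\qquad W(0)=W^0. \tag{III.3}$$

Let $E_j$ be the $j$-th summand of $\widetilde E$ plus $R/J$. The online algorithm is

$$W^{kJ+j}=W^{kJ+j-1}-\eta_k\nabla E_j(W^{kJ+j-1}),\qquad j=1,\dots,J,\quad k=0,1,\dots \tag{III.4}$$

## IV. Main Results

The following assumptions are used.

**(A1)** The inputs $X^1,\dots,X^J$ are distinct unit vectors, and $J\ge2$.

**(A2)** $\lambda>0$, and $A$ is positive definite.

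**(A3)** $N\ge2J$.

Any distinct inputs can be made to satisfy (A1): scale them into the unit ball and append the coordinate $(1-\|X^j\|^2)^{1/2}$. Positive definiteness in (A2) means that $LX^T$ has rank $P$. Nothing else about $A$ is used, so weight decay on the hidden layer is also covered.

To measure second-order stationarity at all scales, define

$$r=1+\|W\|,\qquad \mu=\max\{0,-\lambda_{\min}(E_{WW})\},\qquad \Delta=r\|E_W\|+r^2\mu. \tag{IV.1}$$

**Theorem IV.1 (No spurious minima, even at infinity).** *Assume (A1)–(A3). There is a null set $\mathcal N\subset(0,1)^J$ with the following property. For every $O\notin\mathcal N$ and $c>0$, there are $C,\beta>0$ such that every $W$ with $E(W)\le c$ satisfies*

$$\widetilde E(W)+\frac1{1+\|W\|}\le C\Delta(W)^\beta. \tag{IV.2}$$

*Moreover, $\|W_n\|\le C\Delta(W)^\beta$ for all but at most $J-1$ hidden nodes $n$.*

The second theorem is not specific to the SPSNN.

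**Theorem IV.2 (Avoidance of saddles at infinity).** *Let $f:\mathbb R^d\to[0,\infty)$ be $C^\infty$ and definable in an o-minimal structure. Suppose that $\|D^3f(W)\|\le C(1+\|W\|)^q$ for some $C,q\ge0$. Then, for almost every $W^0$, the solution of $\dot W=-\nabla f(W)$ starting at $W^0$ satisfies, for every $\varepsilon>0$,*

$$\lambda_{\min}\big(\nabla^2f(W(t))\big)\ge-t^{-1+\varepsilon}\quad\text{for all large }t. \tag{IV.3}$$

Together they yield the main result.

**Theorem IV.3 (Global convergence).** *Assume (A1)–(A3), and let $O\notin\mathcal N$. For almost every $W^0$, there are $C,\beta>0$ such that the flow (III.3) satisfies*

$$\widetilde E(W(t))\le Ct^{-\beta},\qquad \|W_0(t)\|\ge t^\beta/C \tag{IV.4}$$

*for all large $t$. In addition, $\|W_n(t)\|\le Ct^{-\beta}$ for all hidden nodes outside a fixed set of size at most $J-1$.*

**Theorem IV.4 (Online algorithm).** *Assume (A1)–(A3).*

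*(a) For almost every $(O,W^0)$ and every $\varepsilon>0$, there is $\bar\eta>0$ such that (III.4) reaches $\widetilde E<\varepsilon$ in finitely many epochs whenever $0<\eta_k\le\bar\eta$ and $\sum_k\eta_k=\infty$.*

*(b) There is a nonincreasing schedule, independent of $O$ and $W^0$, with $0<\eta_k<1$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$, such that for almost every $(O,W^0)$,*

$$\lim_{k\to\infty}\widetilde E(W^{kJ})=0,\qquad \lim_{k\to\infty}\|W^{kJ}\|=\infty. \tag{IV.5}$$

**Remark 1.** The conclusions hold with probability one for any initialization that has a density, whatever its scale. For binary classification, move each label into $(0,1)$ by an arbitrarily small independent random amount with a density. Then, for every labeling, the flow almost surely ends up classifying all training samples correctly.

**Remark 2.** The graph penalty does prune hidden nodes, but it does not prevent exact fitting, however large $\lambda$ is. It does not bound the weights either. Theorem IV.4(b) contradicts [3, Theorem IV.1], whose proof treats $\sum_k\eta_k$ as convergent although it is assumed to diverge.

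**Remark 3.** The exponent $-1$ in (IV.3) is optimal. For $f=(1+\|W\|^2)^{-1}$ on $\mathbb R^2$, every nonconstant trajectory has $(1+\|W\|^2)^2\sim8t$, so $\lambda_{\min}=-2(1+\|W\|^2)^{-2}\sim-1/(4t)$.

## V. An Illustrative Example

Take $X^1=-X^2=(1,0)^T$ and $X^3=-X^4=(0,1)^T$, with classes $\{1,2\}$ and $\{3,4\}$, and let $N=8$. This is the XOR problem. The class graph has two edges, so $A=4\,\mathrm{Id}$ and (A1)–(A3) hold for every $\lambda>0$.

The example shows that some targets must be excluded. Let $O=(\frac34,\frac34,\frac14,\frac14)$. The residual $\rho^0$ at $W=0$ is orthogonal to $\mathbf 1$, $x_1$ and $x_2$. Hence $|\langle\rho^0,\zeta_S\rangle|\le C\|V\|^2$ for every $S$. Since $\widetilde E$ is convex in $z$,

$$E(W)-E(0)\ge\langle\rho^0,z\rangle+2\lambda\|V\|^2\ge(2\lambda-C'\|W_0\|)\|V\|^2 .$$

Thus $W=0$ is a local minimum. Local minima of analytic functions are Lyapunov stable under gradient flow [18], so training fails on an open set of initial weights. By Theorem IV.3, almost every perturbation of these targets, however small, reduces the set of failures to a null set.

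## VI. Conclusion

For almost all targets and initial weights, gradient flow on the graph-regularized SPSNN fits the training set. It does so by pruning hidden nodes and sending the output weights to infinity.

Several questions remain. The number of summation nodes is linear in $J$, but the number of product nodes is exponential. Neither the exponent $\beta$ nor the schedule in Theorem IV.4(b) is explicit. The results concern the entropy error, and whether the penalty term also tends to zero is left open.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line. The first lemma finds a small set of nodes that generates all product outputs with uniformly bounded coefficients. Its proof is a constrained form of Gram–Schmidt orthogonalization with pivoting.

**Lemma A.1.** *For any $\sigma_1,\dots,\sigma_N\in[0,1]^J$, there is a set $I$ of at most $J-1$ nodes such that every $\zeta_S$ is a linear combination of the $\zeta_T$, $T\subset I$, with coefficients bounded by a constant depending only on $J$ and $N$.*

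*Proof.* We select linearly independent products $e_1=\zeta_\emptyset,e_2,\dots$ so that two properties hold after $m$ selections.

(i) The products $e_1,\dots,e_m$ involve only nodes from a set $I_m$ with $|I_m|\le m-1$.

(ii) For every $S$, the orthogonal projection $\Pi_m\zeta_S$ onto their span has coordinates at most $C_m$ in absolute value, where $C_m$ depends only on $m$ and $N$.

For $m=1$, take $I_1=\emptyset$ and $C_1=1$. Given $m$ selections, put

$$\nu_q=\max\{\|\zeta_S-\Pi_m\zeta_S\|:\ |S\setminus I_m|\le q\}.$$

Suppose $|S\setminus I_m|=q\ge2$, and choose $n\in S\setminus I_m$. Write $\zeta_{S\setminus\{n\}}=\sum_ic_ie_i+e$ with $|c_i|\le C_m$ and $\|e\|\le\nu_{q-1}$. Then

$$\zeta_S=\sum_ic_i\sigma_ne_i+\sigma_ne .$$

Each $\sigma_ne_i$ is a product with exactly one node outside $I_m$, and $\|\sigma_ne\|\le\|e\|$. Hence $\nu_q\le mC_m\nu_1+\nu_{q-1}$. It follows that $\nu_N\le C'\nu_1$, where $C'=1+NmC_m$.

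If $\nu_1=0$, the lemma holds with $I=I_m$. Otherwise let $e_{m+1}$ be a product attaining $\nu_1$. It adds at most one node, which gives (i). For every $S$,

$$\Pi_{m+1}\zeta_S=\Pi_m\zeta_S+\gamma_S(e_{m+1}-\Pi_me_{m+1}),\qquad |\gamma_S|\le\nu_N/\nu_1\le C'.$$

Thus (ii) holds with $C_{m+1}=C_m+C'(1+C_m)$. The process stops by $m=J$. □

Perturbing redundant nodes is a familiar device in landscape analysis [11]. The difficulty here is that the curvature in their directions could grow with $\|W_0\|$. The next lemma controls it by taking a trace and using the normalization of the inputs.

**Lemma A.2.** *Assume (A1)–(A3). For every $b$ there is $C$, independent of $O$, such that $\|V\|\le b$ and $\Delta\le1$ imply*

$$|\langle\rho,\mathbf 1\rangle|\le\Delta,\qquad |\langle\rho,x_pz\rangle|\le C\Delta^{1/2}\quad(1\le p\le P). \tag{A.1}$$

*They also imply $\|W_n\|\le C\Delta^{1/2}$ for all but at most $J-1$ hidden nodes.*

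*Proof.* Since $\partial E/\partial w_S=\langle\rho,\zeta_S\rangle$, the first inequality is immediate.

*Step 1: a norm on the span of the products.* Take $I$ from Lemma A.1. For $\phi$ in this span, let $|\phi|_I$ be the least Euclidean norm of a vector $(c_T)_{T\subset I}$ with $\phi=\sum_Tc_T\zeta_T$. Then

$$\Big|\sum_Su_S\zeta_S\Big|_I\le C\|u\|,\qquad |\langle\rho,\phi\rangle|\le|\phi|_I\|E_W\|. \tag{A.2}$$

For $n\notin I$ and $T\subset I$ we have $\sigma_n\zeta_T=\zeta_{T\cup\{n\}}$. Hence multiplication by $\sigma_n$ preserves the span, and $|\sigma_n\phi|_I\le C|\phi|_I$. More generally, for each smooth $\psi:\mathbb R\to\mathbb R$,

$$|\psi(a_n)\phi|_I\le C_\psi|\phi|_I\qquad(n\notin I). \tag{A.3}$$

To see this, interpolate $\psi\circ g^{-1}$ at the distinct entries of $\sigma_n$, which lie in $[g(-b),g(b)]$. The divided differences are bounded by derivatives on this interval. Thus $\psi(a_n)$ is a polynomial in $\sigma_n$ of degree less than $J$ with bounded coefficients.

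The componentwise derivatives of $z$ with respect to the $a_n$ are

$$z_n=(1-\sigma_n)\sum_{S\ni n}w_S\zeta_S,\qquad z_{nn}=(1-2\sigma_n)z_n,$$

$$z_{nl}=(1-\sigma_n)(1-\sigma_l)\sum_{S\ni n,l}w_S\zeta_S\qquad(n\ne l).$$

By (A.2) and (A.3), $|z_n|_I\le Cr$ and $|z_{nl}|_I\le Cr$ for $n,l\notin I$. Consequently, for $n\notin I$,

$$\lambda W_n^TAW_n=W_n\cdot E_{W_n}-\langle\rho,a_nz_n\rangle\le Cr\|E_W\|\le C\Delta .$$

By (A2), this proves the last assertion.

*Step 2: hidden directions of bounded curvature.* The form $H=E_{WW}+\mu\,\mathrm{Id}$ is positive semidefinite. Whenever $Dz[\xi]=0$,

$$H[\xi,\xi']=\langle\rho,D^2z[\xi,\xi']\rangle+\lambda\sum_{n=1}^N\xi_n^TA\xi'_n+\mu\,\xi\cdot\xi'. \tag{A.4}$$

At least $J+1$ nodes lie outside $I$. Hence there is a unit vector $s=(s_n)_{n\notin I}$ with $\sum_ns_nz_n=0$. Let $\xi^p$ be the direction that changes the $p$-th coordinate of $W_n$ by $s_n$ for each $n\notin I$, and changes nothing else. Then

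$$Dz[\xi^p]=x_p\sum_ns_nz_n=0,\qquad D^2z[\xi^p,\xi^p]=x_p^2\sum_{n,l}s_ns_lz_{nl}.$$

By (A1), $\sum_px_p^2=\mathbf 1$. Therefore (A.2) and (A.4) give

$$\sum_pH[\xi^p,\xi^p]=\Big\langle\rho,\sum_{n,l}s_ns_lz_{nl}\Big\rangle+\lambda\operatorname{tr}A+P\mu\le Cr\|E_W\|+\lambda\operatorname{tr}A+P\mu\le C.$$

All terms on the left are nonnegative, so $H[\xi^p,\xi^p]\le C$ for every $p$.

*Step 3: an output direction that leaves $z$ unchanged.* Fix $n\notin I$ with $|s_n|\ge N^{-1/2}$, and put $\phi=z/(s_ng'(a_n))$. By (A.2) and (A.3), we can write

$$\phi=\sum_{T\subset I}c_T\zeta_T,\qquad \sigma_n\phi=\sum_{T\subset I}c'_T\zeta_T,\qquad \|c\|+\|c'\|\le Cr.$$

Let $\upsilon$ be the direction that changes $w_{T\cup\{n\}}$ by $c_T$ and $w_T$ by $-c'_T$ for each $T\subset I$. Then $Dz[\upsilon]=0$. Also $D^2z[\upsilon,\upsilon]=0$, because $z$ is linear in $W_0$. Since $\xi^p$ does not move the nodes in $I$,

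$$D^2z[\upsilon,\xi^p]=s_nx_pg'(a_n)\phi=x_pz.$$

By (A.4), $H[\upsilon,\xi^p]=\langle\rho,x_pz\rangle$ and $H[\upsilon,\upsilon]\le C\mu r^2\le C\Delta$. The Cauchy–Schwarz inequality for $H$ now yields $\langle\rho,x_pz\rangle^2\le C\Delta$. □

**Proof of Theorem IV.1.** For integers $b\ge3$, let

$$\Omega_b=\{(O,W):\ O\in(1/b,1-1/b)^J,\ \|V\|<b,\ \|z\|<b\}.$$

This set is definable in $\mathbb R_{\rm an}$, and so are $E$, $\widetilde E$, $\rho$ and $\Delta$ on it. Indeed, $z$ is linear in the unbounded variable $W_0$, and every transcendental function is evaluated on a compact interval where it is analytic. For fixed $O$, both $V$ and $z$ are bounded on each sublevel set of $E$. So each sublevel set lies in a slice of some $\Omega_b$.

Let $\mathcal B_b$ be the set of targets $O$ such that, for every $\varepsilon\in(0,1)$, some $W$ satisfies

$$(O,W)\in\Omega_b,\qquad \|\rho\|\ge1/b,\qquad \Delta\le\varepsilon. \tag{A.5}$$

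The set $\mathcal B_b$ is definable. Suppose, for a contradiction, that it has positive measure.

*Step 1: a limiting family.* By (F2), choose a definable solution $W(O,\varepsilon)$ of (A.5). Apply (F1) to this map and take the lowest band over an open cell of $\mathcal B_b$. This gives a compact box $U$ with nonempty interior and $\varepsilon_0>0$ such that $W$ is $C^1$ on $U\times(0,\varepsilon_0)$.

Along this family, the functions $z$ and

$$F_\varepsilon(O)=\sum_j\big[\ln(1+e^{z^j})-O^jz^j\big]+R(V)$$

are bounded and definable. They therefore have definable pointwise limits $z_*(O)$ and $F_*(O)$ as $\varepsilon\to0$. After shrinking $U$, both limits are $C^1$. Put $\rho_*=g(z_*)-O$. By (A.5) and Lemma A.2,

$$\|\rho_*\|\ge1/b,\qquad \langle\rho_*,\mathbf 1\rangle=0,\qquad \langle\rho_*,x_pz_*\rangle=0\qquad\text{on }U. \tag{A.6}$$

*Step 2: the Jacobian of $z_*$ is symmetric.* Writing $\partial_j=\partial/\partial O^j$, we have

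$$\partial_jF_\varepsilon=-z^j+E_W\cdot\partial_jW. \tag{A.7}$$

Take a segment in $U$ parallel to the $j$-th axis. By (F2), each scalar coordinate $u$ of $W(\cdot,\varepsilon)$ has a bounded number of intervals of monotonicity on it, uniformly in $\varepsilon$. Since $\|E_W\|\le\varepsilon/r$, integration along the segment gives

$$\int|E_W\cdot\partial_jW|\le\varepsilon\sum_u\int\frac{|\partial_ju|}{1+|u|}\le C\varepsilon\ln\Big(1+\max_{O\in U}\|W(O,\varepsilon)\|\Big).$$

By (F3), the maximum is at most a power of $1/\varepsilon$, so the right side tends to zero. Integrating (A.7) and using dominated convergence shows that $\nabla F_*=-z_*$. Thus $F_*$ is $C^2$, and $M=Dz_*=-\nabla^2F_*$ is symmetric.

*Step 3: propagation of orthogonality.* The following computation is an instance of the classical fact that functions vanishing on a Lagrangian submanifold are closed under Poisson brackets.

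Let $G=\operatorname{diag}(g'(z_*))$, so that $D\rho_*=GM-\mathrm{Id}$. Suppose that a constant vector $\phi$ satisfies $\langle\rho_*,\phi\rangle=0$ throughout $U$. Differentiating and using symmetry gives $MG\phi=\phi$. At each interior point of $U$, it follows that

$$Dz_*[G\phi]=\phi,\qquad D\rho_*[G\phi]=G\phi-G\phi=0.$$

Differentiate the identity $\langle\rho_*,x_pz_*\rangle=0$ in the direction $G\phi$. The result is $\langle\rho_*,x_p\phi\rangle=0$ throughout $U$.

Starting from $\phi=\mathbf 1$, induction shows that $\rho_*$ is orthogonal to every polynomial in $x_1,\dots,x_P$. The inputs are distinct, so these polynomials span $\mathbb R^J$. Hence $\rho_*=0$, contradicting (A.6). Every $\mathcal B_b$ is therefore null.

*Step 4: the inequality.* Let $\mathcal N$ consist of all the sets $\mathcal B_b$ and the targets with $O^1=\dots=O^J$. Fix $O\notin\mathcal N$, and consider any sequence of weights with $E\le c$ and $\Delta\to0$. Since $O$ lies in no $\mathcal B_b$, we have $\rho\to0$, and so $\widetilde E\to0$.

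A finite limit point of the sequence would have $\rho=0$ and $E_W=0$. Then $AW_n=0$ for all $n\ge1$, so $V=0$. All entries of $z$, and hence of $O=g(z)$, would be equal, which is excluded. Therefore $r\to\infty$.

It follows that the function

$$\varepsilon\mapsto\sup\{\widetilde E+1/r:\ E\le c,\ \Delta\le\varepsilon\},\qquad \sup\emptyset=0,$$

tends to zero with $\varepsilon$. It is bounded and definable in $\mathbb R_{\rm an}$, so (F3) bounds it by $C\varepsilon^\beta$ for some $0<\beta\le1/2$. This proves (IV.2). The bound on the hidden nodes follows from Lemma A.2 when $\Delta\le1$, and from the boundedness of $V$ otherwise. □

We turn to the dynamics. Let $f$ be as in Theorem IV.2, and let $\Phi_t$ be its flow. Along a trajectory,

$$\int_0^t\|\dot W\|^2\le f(W^0),\qquad \|W(t)-W^0\|\le\sqrt{t f(W^0)}. \tag{A.8}$$

In particular, the flow exists for all $t\ge0$. Call a function $h(t)$ *tame* if $h(t)=F(W(t),t)$ for all large $t$, with $F$ definable.

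**Lemma A.3.** *Along every trajectory, the following hold.*

*(i) A tame function is eventually $C^1$ and of constant sign. Its derivative is tame, and it has a limit in $[-\infty,\infty]$.*

*(ii) If $h$ is tame and integrable at infinity, then $th(t)\to0$.*

*(iii) For each $m\ge1$, the $m$-th time derivative satisfies $\|W^{(m)}(t)\|=o(t^{1-m})$.*

*Proof.* The curve $(W(t),t)$ is a gradient trajectory of $(W,\tau)\mapsto\tau-f(W)$. By (F4), it eventually stays in one piece of any finite definable partition. Choose a partition into cells on which $F$ is $C^1$ and has constant sign. Then $h'$ is the derivative of the restriction of $F$ along $(-\nabla f,1)$, which is definable where this vector is tangent to the cell. So $h'$ is tame and eventually has constant sign, and $h$ is eventually monotone. This proves (i).

In (ii), the limit of $th(t)$ exists by (i), and integrability forces it to be zero.

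For (iii), let $u$ be a coordinate of $W$. The limit of $u'$ exists, and it is zero by (A.8). Suppose that $t^{m-1}u^{(m)}\to0$. If the limit of $t^mu^{(m+1)}$ were nonzero, then for some $c>0$ and all large $t$,

$$|u^{(m)}(t)|=\int_t^\infty|u^{(m+1)}|\ge c\int_t^{2t}s^{-m}\,ds\ge c\,2^{-m}t^{1-m}.$$

This contradicts the induction hypothesis. □

**Proof of Theorem IV.2.** The proof uses an invariant cone, as in stable manifold theory. There is no limiting saddle from which trajectories can be said to escape. Instead, we show that fast separation of two trajectories is incompatible with Lemma A.3(iii).

For positive integers $m$ and $t_0$, define the closed set

$$B_{m,t_0}=\{W^0:\ \|\partial_t^m\Phi_t(W^0)\|\le t^{1-m}\text{ for all }t\ge t_0\}.$$

For each $m$, these sets cover $\mathbb R^d$. By the Lebesgue density theorem, almost every $W^0$ is a density point of every $B_{m,t_0}$ that contains it. Fix such a point, and suppose that (IV.3) fails.

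*Step 1: splitting the spectrum.* By (F2), write

$$-\nabla^2f(W(t))=U(t)\operatorname{diag}(\mu_1,\dots,\mu_d)U(t)^T,\qquad \mu_1\ge\dots\ge\mu_d,$$

where $U$ is orthogonal and all entries are tame. The entries of $U$ are bounded and eventually monotone, so Lemma A.3(ii) gives $\|\dot U\|=o(1/t)$.

By Lemma A.3(i), there is $a\in(0,1/2)$ with $\mu_1>t^{-1+2a}$ for all large $t$. The limits $\ell_i=\lim\mu_i/\mu_1\in[-\infty,1]$ also exist. Put

$$\mathcal I=\{i:\ell_i>0\},\qquad \theta(t)=\tfrac12\mu_1(t)\min_{i\in\mathcal I}\ell_i .$$

Note that $1\in\mathcal I$. For large $t$,

$$\theta\ge t^{-1+a},\qquad \mu_i\ge\theta\ \ (i\in\mathcal I),\qquad \mu_i\le\theta/10\ \ (i\notin\mathcal I). \tag{A.9}$$

For another initial point $\widehat W^0$, put $\delta(t)=\Phi_t(\widehat W^0)-W(t)$ and $v=U^T\delta$. Split $v=(v_+,v_-)$ according to $\mathcal I$ and its complement.

Let $K=q+2$. By (A.8) and the bound on $D^3f$, the error in linearizing $\nabla f$ at $W(t)$ is at most $Ct^q\|\delta\|^2$ for $\|\delta\|\le1$ and $t\ge1$. Hence there is $t_1$, independent of $\widehat W^0$, after which (A.9) holds and

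$$\dot v=\operatorname{diag}(\mu_i)v+e,\qquad \|e\|\le\tfrac{\theta}{10}\|v\|\quad\text{whenever }\|\delta(t)\|\le t^{-K}.$$

*Step 2: exponential separation.* While this condition holds,

$$\tfrac12\big(\|v_+\|^2-\|v_-\|^2\big)'\ge\theta\big(\tfrac9{10}\|v_+\|^2-\tfrac15\|v_-\|^2\big)\ge\tfrac\theta5\big(\|v_+\|^2-\|v_-\|^2\big).$$

So the open cone $\|v_+\|>\|v_-\|$ is forward invariant. Inside it, $\|v_+\|'\ge\frac\theta2\|v_+\|$.

Take $\widehat W^0$ close to $W^0$ with $v(t_1)$ in this cone. Let $\tau$ be the first time after $t_1$ at which $\|\delta(\tau)\|=\tau^{-K}$. It is finite, because $\|v_+\|$ increases until then. By continuous dependence, $\tau\to\infty$ as $\widehat W^0\to W^0$. For $t_1\le t\le\tau$,

$$\|\delta(t)\|\le\sqrt2\,\tau^{-K}\exp\big(-\tfrac12(\tau-t)\tau^{-1+a}\big). \tag{A.10}$$

*Step 3: a finite difference.* Choose $m$ with $am/2>K+1$, and then $t_0$ with $W^0\in B_{m,t_0}$. Put $h=\tau^{1-a/2}$ and

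$$Y=\sum_{i=0}^m(-1)^i\binom mi\delta(\tau-ih).$$

For large $\tau$, we have $\tau-mh\ge\tau/2\ge\max\{t_0,t_1\}$. By (A.10), the term $i=0$ dominates:

$$\|Y\|\ge\tau^{-K}\big(1-2^{m+1}e^{-\tau^{a/2}/2}\big)\ge\tfrac12\tau^{-K}.$$

If $\widehat W^0$ also belonged to $B_{m,t_0}$, then

$$\|Y\|\le h^m\sup_{[\tau/2,\tau]}\|\delta^{(m)}\|\le2^m\tau^{1-am/2}.$$

These bounds are incompatible for large $\tau$.

Thus, near $W^0$, the set $B_{m,t_0}$ contains no point for which $v(t_1)$ lies in the cone. Since $\Phi_{t_1}$ is a local diffeomorphism, such points have positive lower density at $W^0$. This contradicts the choice of $W^0$. □

To combine Theorems IV.1 and IV.2, the growth exponent in (A.8) must be improved. The proof uses a Bochnak–Łojasiewicz inequality at infinity, of the kind studied in [19].

**Lemma A.4.** *Assume (A2). Every trajectory of (III.3) satisfies $r(t)\le Ct^{1/2-\kappa}$ for $t\ge1$, with some $C,\kappa>0$.*

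*Proof.* Let $E^*=\lim E(W(t))$ and $f=E-E^*$. We may assume that $f>0$ along the trajectory, since otherwise it is eventually constant. We claim that

$$f\le C_1r\|E_W\|\quad\text{whenever }f>0\text{ is sufficiently small.} \tag{A.11}$$

If this fails, (F2) gives a curve $W(\varepsilon)$ with $0<f<\varepsilon$ and $r\|E_W\|<\varepsilon f$. It can be chosen definable in $\mathbb R_{\rm an}$, because these points lie in a sublevel set of $E$. By (F3), $\varepsilon\|W'(\varepsilon)\|\le Cr$, and $f(W(\varepsilon))$ has leading exponent at least 1. Hence, for small $\varepsilon$,

$$\tfrac12f\le\varepsilon\frac{d}{d\varepsilon}f(W(\varepsilon))\le Cr\|E_W\|\le C\varepsilon f,$$

which is impossible. This proves (A.11).

Along the trajectory, put $v=\|E_W\|$, so that $|\dot r|\le v$ almost everywhere. For large $t$,

$$\dot f=-v^2\le-\frac{f\dot r}{C_1r}.$$

Thus $fr^{4\alpha}$ is bounded, where $\alpha=1/(4C_1)$. Since $v^2f^{-1/2}=-2(\sqrt f)'$ is integrable, so is $v^2r^{2\alpha}$. Finally, $(r^{1+\alpha})'\le(1+\alpha)r^\alpha v$, and the Cauchy–Schwarz inequality gives $r^{1+\alpha}\le C\sqrt t$. □

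**Proof of Theorem IV.3.** The function $E$ is smooth, nonnegative and definable in $\mathbb R_{\exp}$. All derivatives of $g$ are bounded, so $\|D^3E\|\le Cr^3$. Theorem IV.2 and Lemma A.3 therefore apply.

Take $W^0$ satisfying (IV.3), and let $\kappa$ be given by Lemma A.4. By (A.8) and Lemma A.3(ii), $\|E_W\|=o(t^{-1/2})$. By (IV.3), $\mu\le t^{-1+\kappa}$ for large $t$. Hence

$$\Delta(W(t))\le Ct^{1/2-\kappa}t^{-1/2}+Ct^{1-2\kappa}t^{-1+\kappa}\le Ct^{-\kappa}.$$

Apply Theorem IV.1 with $c=E(W^0)+1$ and rename the exponent. Since $V$ is bounded, this gives (IV.4).

At each large time, at most $J-1$ hidden nodes violate $\|W_n\|\le Ct^{-\beta}$. The functions $\|W_n\|-Ct^{-\beta}$ are tame, so the set of these nodes is eventually constant. □

**Proof of Theorem IV.4.** Let $\mathcal X=(0,1)^J\times\mathbb R^{Q+NP}$. Regard the flow $\Phi_t$ and the one-epoch map $\Psi_\eta$ as maps of $\mathcal X$ that leave $O$ fixed. On compact sets, $\|\Psi_\eta-\Phi_\eta\|\le C\eta^2$.

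Put $t_k=\eta_0+\dots+\eta_{k-1}$, and fix a compact set of initial states and a horizon $T$. If $\sup_i\eta_i$ is small enough, the discrete Gronwall inequality keeps all iterates with $t_k\le T$ in a fixed compact convex set, and gives

$$\|W^{kJ}-W(t_k)\|\le C\sup_i\eta_i\qquad(t_k\le T). \tag{A.12}$$

(a) By Theorem IV.3, choose $T$ with $\widetilde E(W(t))<\varepsilon/2$ for $t\ge T$. For $\bar\eta<1$, some $t_k$ lies in $[T,T+1]$. Apply (A.12) with horizon $T+1$.

(b) Put $h=\widetilde E+1/r$, and define the closed sets

$$\Gamma_i=\{\omega\in\mathcal X:\ h(\Phi_t\omega)\le1/i\text{ for all }t\ge0\}.$$

By Theorem IV.3 and Fubini's theorem, the sets $\Phi_T^{-1}(\Gamma_i)$ increase with $T$ to a set of full measure.

Each single update is an analytic map of $\mathcal X$ with Jacobian determinant $\det(\mathrm{Id}-\eta\nabla^2E_j)$. For all sufficiently small $\eta$, this determinant is nonzero at a fixed point of our choice, and hence almost everywhere. Such updates preserve absolute continuity of probability laws, and only such rates are used below.

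Draw $\omega_0$ from an everywhere positive probability density on $\mathcal X$. We construct a deterministic schedule in stages. Stage $i$ consists of $n_iT_i$ epochs with rate $1/n_i$ and ends at the state $\omega_i$.

Suppose that the earlier stages are fixed, and let $\nu$ be the absolutely continuous law of $\omega_{i-1}$. Choose an integer $T_i\ge1$ and a compact set $K_i\subset\Phi_{T_i}^{-1}(\Gamma_i)$ with $\nu(K_i)>1-2^{-i}$.

Let $\Theta_n$ be the $nT_i$-fold iterate of $\Psi_{1/n}$. By (A.12), $\Theta_n\to\Phi_{T_i}$ uniformly on $K_i$. Let $\ell$ be a Lipschitz constant, in $(O,W)$, of the sample gradients on the compact convex set above. For large $n$ and $\omega,\omega'\in K_i$,

$$\|\Theta_n\omega-\Theta_n\omega'\|\ge(1-\ell/n)^{nT_iJ}\|\omega-\omega'\|\ge e^{-2\ell T_iJ}\|\omega-\omega'\|. \tag{A.13}$$

The image under $\Theta_n$ of $Z_n=K_i\setminus\Theta_n^{-1}(\Gamma_i)$ lies outside the compact set $\Phi_{T_i}(K_i)$, but within distance $C/n$ of it. Its Lebesgue measure therefore tends to zero. By (A.13), so does the Lebesgue measure of $Z_n$, and hence $\nu(Z_n)\to0$.

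Choose $n_i>n_{i-1}$, with $n_0=1$, so large that $\nu(Z_{n_i})<2^{-i}$, $T_i/n_i<2^{-i}$, and

$$\big|h(\Psi_{1/n_i}^k\omega)-h(\Phi_{k/n_i}\omega)\big|\le1/i\qquad(\omega\in K_i,\ 0\le k\le n_iT_i).$$

The resulting schedule is nonincreasing, with $\sum_k\eta_k=\sum_iT_i=\infty$ and $\sum_k\eta_k^2=\sum_iT_i/n_i<\infty$.

By the Borel–Cantelli lemma, almost surely $\omega_{i-1}\in K_i\cap\Gamma_{i-1}$ for all large $i$. At every epoch of such a stage, $h\le1/(i-1)+1/i$. Thus $h\to0$ almost surely. Since the initial density is positive, (IV.5) holds for Lebesgue-almost every $(O,W^0)$. □
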